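# Identification of concentration graph models with one hidden variable and the minrank of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undirected graphical models in which one node is a hidden variable with $r$ levels, and ask when every parameter value that separates the hidden classes is globally identified. For continuous observed variables with arbitrary positive continuous densities, we prove that this holds if the graph has minrank at least $2r-1$. It fails if the complementary graph has chromatic number below $2r-1$. No three variables need be conditionally independent. For almost all graphs on $n$ nodes the two bounds show that the number of identifiable classes has order $n/\log n$, whereas reduction to a latent class model yields order $\log n$. Deciding identification from the graph is coNP-hard for each $r\ge3$. A similar sufficient condition holds for discrete variables with many levels. For discrete models whose conditional tables have full rank, we obtain a necessary and sufficient condition for every $r$. It is the odd cycle condition known for the Gaussian single factor model.

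*Keywords:* complementary graph; finite mixtures; hidden variables; identifiability; local dependence; Markov random fields; minrank.

## 1. Introduction

A latent class model explains the association among observed variables by a hidden variable with $r$ levels, given which they are independent. Its identification is well understood, for discrete and for continuous observations [2, 9, 11, 13]. In particular, $2r-1$ variables that separate the classes always suffice, and $2r-2$ do not [19]. In many applications the variables remain dependent within the classes, and an undirected graph $G$ describes this dependence. One then needs to know which quantity attached to $G$ takes the place of the number of variables.

Stanghellini and Vantaggi [18] considered this question for discrete variables and $r=2$. Because inference is unreliable near singular points, they asked for identification everywhere in the parameter space, and not only almost everywhere. Their criterion concerns the rank of the derivative of the parametrization and requires a triangle in the complementary graph $\bar G$. They conjectured that their approach extends to more than two hidden levels. They also observed that their criterion differs from the Gaussian one, which asks for an odd cycle in each component of $\bar G$ [17, 20].

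Other work on mixtures of graphical models uses conditionally independent variables or blocks [4, 6, 12], treats Markov chains [10], or computes the dimension of the model, which describes generic parameters only [1, 15]. For a general graph and classes that are merely separated, the best method we know is to fix all variables outside an independent set and apply the $2r-1$ rule. This needs independence number $\alpha(G)\ge 2r-1$.

We show that $\alpha(G)$ can be replaced by the minrank of $G$, which Haemers [8] introduced to bound the Shannon capacity. For most graphs the gain is nearly exponential, and the resulting number of classes is optimal up to a constant factor. Under a rank condition on the conditional tables we also solve the discrete problem exactly for all $r$, and find that the discrete and Gaussian criteria then agree.

Section 2 defines the model and Section 3 states the results. Section 4 proves the two minrank theorems, and Section 5 lists what remains open. The other proofs are in the appendices.

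## 2. Undirected graphical model with a hidden node

Let $G=(O,E)$ be an undirected graph on the observed nodes $O=\{1,\dots,n\}$. Write $\bar G=(O,\bar E)$ for its complementary graph, $G^S$ for the subgraph induced by $S\subseteq O$, and $\mathrm{bd}(i)$ for the set of neighbours of $i$ in $\bar G$.

Variable $i$ takes values in a set $X_i$, and $X=\prod_i X_i$. The point obtained from $x$ by setting coordinate $i$ equal to $a$ is $x^{i:a}$. The set $\{x^{i:a}:a\in X_i\}$ is a *line* in direction $i$. A *box of side $\ell$* is a set $\prod_iY_i$ with $Y_i\subseteq X_i$ and $|Y_i|=\ell$.

Let $V_G$ be the space of functions $h:X\to\mathbb R$ such that
$$
h(x^{i:a})-h(x)\ \text{ does not depend on } x_j\text{ whenever }(i,j)\in\bar E. \tag{1}
$$
A positive density is Markov with respect to $G$ exactly when its logarithm is in $V_G$. The corner point expansion at $y\in X$ is
$$
h(x)=\sum_{C\subseteq O}\ \sum_{D\subseteq C}(-1)^{|C\setminus D|}\,h(x_D,y_{O\setminus D}). \tag{2}
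$$
By (1), only the sets $C$ that are complete in $G$ contribute. Hence $h\in V_G$ is determined by its values at the points that differ from $y$ on a complete set.

The hidden node has $r\ge2$ levels and may be adjacent to every observed node. The parameter is $f=(f_1,\dots,f_r)\in V_G^r$, where $e^{f_k(x)}$ is the joint density of $x$ and class $k$. We observe
$$
\mu=\sum_{k=1}^r e^{f_k}.
$$
Normalization of $\mu$ plays no role. We say that $f$ is *identified* if
$$
\sum_{k=1}^r e^{f_k}=\sum_{l=1}^s e^{g_l},\qquad s\le r,\quad g_l\in V_G, \tag{3}
$$
implies that $s=r$ and $g$ is a permutation of $f$. Nothing else is assumed about $g$. We say that $f$ is *regular* if
$$
\sum_{k=1}^r v_ke^{f_k}=0,\qquad v_k\in V_G, \tag{4}
$$
implies $v=0$. For finite $X$, this says that the derivative of $f\mapsto\mu$ has full column rank, the property studied in [18].

In the *continuous model*, each $X_i$ is an open interval, and the functions $f_k$, $g_l$ and $v_k$ are continuous. No differentiability or parametric form is assumed.

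## 3. Main results

**Definition 1 (Minrank [8]).** A real $n\times n$ matrix $M$ *fits* $G$ if $M_{ii}\ne0$ for all $i$ and $M_{ij}=M_{ji}=0$ for all $(i,j)\in\bar E$. The *minrank* $\operatorname{mr}(G)$ is the least rank of a matrix that fits $G$.

An independent set gives a diagonal submatrix. A partition into complete sets gives a fitting matrix with blocks of ones. Therefore
$$
\alpha(G)\le\operatorname{mr}(G)\le\chi(\bar G),
$$
where $\chi$ is the chromatic number.

**Definition 2 (Separation).** In the continuous model, variable $i$ *separates the classes* if no difference $f_k-f_l$, $k\neq l$, is constant on a segment of positive length in direction $i$. For arbitrary state spaces, $f$ is *strictly separated* if every such difference is injective on every line.

**Theorem 1.** *Consider the continuous model with $r$ classes.*

*(a) Let $S$ be the set of variables that separate the classes at $f$. If $\operatorname{mr}(G^S)\ge 2r-1$, then $f$ is identified and regular.*

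*(b) If $\chi(\bar G)\le 2r-2$, then there is an $f$ at which all variables separate the classes and which is not identified.*

The variables outside $S$ are unrestricted. In particular, they may be non-adjacent to the hidden node.

We call the continuous model *identified everywhere* if $f$ is identified whenever all variables separate the classes. Theorem 1 decides this property for every $r$ when $\operatorname{mr}(G)=\chi(\bar G)$. This is the case for all perfect graphs, hence for all decomposable ones. It also covers graphs with no three conditionally independent variables.

**Example 1.** The Zykov graphs [21] are defined as follows. The graph $Z_1$ is a single node. To form $Z_{c+1}$, take disjoint copies of $Z_1,\dots,Z_c$. For each choice of one node from every copy, add a new node joined to the chosen ones. Then $Z_c$ has no triangle and $\chi(Z_c)\le c$.

Let $\bar G=Z_c$, so that $\alpha(G)\le2$. We show by induction that $\operatorname{mr}(G)\ge c$. In any fitting matrix, row $i$ shows that column $i$ is outside the span of the columns in $\mathrm{bd}(i)$. When $\bar G=Z_{c+1}$, the columns of the copy of $Z_j$ span at least $j$ dimensions. So we can choose $c$ independent columns, one from each copy. The node attached to this choice supplies one more.

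Thus the model with $\bar G=Z_c$ is identified everywhere if and only if $c\ge2r-1$. Any number of classes can be identified without a triangle in $\bar G$.

**Corollary 1.** *The following hold for the continuous model.*

*(a) For $r=2$, the model is identified everywhere if and only if $\bar G$ contains an odd cycle.*

*(b) There are constants $c_1,c_2>0$ such that, for a proportion tending to one of the graphs on $n$ nodes, the model is identified everywhere for all $r\le c_1n/\log n$ and for no $r\ge c_2n/\log n$.*

*(c) For each fixed $r\ge3$, deciding from $G$ whether the model is identified everywhere is coNP-hard.*

The proof is in Appendix A. Almost all graphs have $\alpha(G)\le(2+o(1))\log_2n$, so in (b) the latent class rule would reach only about $\log_2 n$ classes. By (c), an exact criterion for $r\ge 3$ cannot be checked in polynomial time unless P = NP.

Without continuity, the class labels could change from one level of a variable to another. A second condition on the graph prevents this.

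**Theorem 2.** *For every $n$ and $r$ there is an $L$ with the following property. Suppose that each $X_i$, finite or infinite, has at least $L$ elements, and that*

*(i) $\operatorname{mr}(G)\ge2r-1$;*

*(ii) $\operatorname{mr}(G^{\mathrm{bd}(i)})\ge r-1$ for every $i\in O$.*

*Then every strictly separated $f$ is identified and regular.*

The two conditions have the same roles as the two conditions in [18]. The first identifies the model on part of the table, and the second extends this to the rest. Theorem 2 applies to unbounded counts, but $L$ is a Ramsey number and is very large. For small tables we have an exact result under a rank assumption.

**Definition 3 (Full rank tables).** The parameter $f$ has *full rank tables* if $e^{f_1},\dots,e^{f_r}$ are linearly independent on every line.

For $r=2$, this only says that each observed variable is associated with the hidden one at every value of the other observed variables.

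**Theorem 3.** *Let each $X_i$ be finite with at least $r$ elements, and let $\Omega$ be the set of parameters with full rank tables.*

*(a) Every $f\in\Omega$ is regular if and only if $\bar G$ contains an odd cycle.*

*(b) Every $f\in\Omega$ is identified if and only if each connected component of $\bar G$ contains an odd cycle.*

*(c) Let $\bar G$ be connected and bipartite, with non-empty sides $A$ and $B$. Then $f\in\Omega$ fails to be identified if and only if, for some $k\ne l$, the difference $f_k-f_l$ has the form $\varphi(x_A)+\psi(x_B)$.*

The proof is in Appendix B. The condition in (b) is that of the Gaussian single factor model [17, 20], and it does not depend on $r$. Parts (b) and (c) determine the non-identified subset of $\Omega$ whenever $\bar G$ is connected and $n\ge2$. In case (c) this subset is cut out by $\binom r2$ linear subspaces. On each of them, two classes share all interaction terms that meet both $A$ and $B$. For a path on four nodes, this is an eigenvalue condition of the kind used in [10].

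**Example 2.** Let $G$ be a cycle on five binary variables and let $r=2$. Then $\bar G$ is again a five-cycle, and the triangle condition of [18] fails. Write
$$
f_2-f_1=\beta_0+\sum_i\beta_{0,i}x_i+\sum_i\beta_{0,i,i+1}x_ix_{i+1},
$$
with the nodes numbered cyclically. By Theorem 3, $f$ is identified and regular provided that
$$
\beta_{0,i}+a\,\beta_{0,i-1,i}+b\,\beta_{0,i,i+1}\ne0\qquad\text{for all } i\text{ and all } a,b\in\{0,1\}.
$$
This does not conflict with [18], whose parameter space contains points where these sums vanish.

## 4. Identification from the minrank

We use the product Ramsey theorem [7, Section 5.1] in the following form. Fix $n$, a number of colours, a side $\ell$, and $k\in\{1,2\}$. If the boxes of side $k$ inside a sufficiently large box are coloured, then there is a box of side $\ell$ in which they all have the same colour.

The next lemma is stated for an algebra so that it covers both (3) and (4). Its last step, taking powers of a single element, resembles the stabilizer argument for products of linear codes [14].

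**Lemma 1.** *Let $\mathcal A$ be a commutative real algebra with unit, of dimension $m$, and let $\lambda\ne0$ be a linear form on $\mathcal A$. Let $t$ map $X$ to the invertible elements of $\mathcal A$. Assume that*

- *$\lambda(t(x))=0$ for all $x$;*
- *$t(x^{i:a})/t(x)$ does not depend on $x_j$ whenever $(i,j)\in\bar E$;*
- *$\operatorname{mr}(G)\ge m-1$.*

*If all $|X_i|$ are large enough in terms of $n$, $m$ and $\ell$, then there are a box $Y$ of side $\ell$, a node $i$ and a level $a\in X_i\setminus Y_i$ such that*
$$
\lambda\big(F(u)\,t(x)\big)=0,\qquad u=t(x^{i:a})/t(x), \tag{5}
$$
*for every $x\in Y$ and every real polynomial $F$.*

*Proof.* We may take each $X_j$ finite and linearly ordered. A box of side 2 is then a pair $(x,x')$ with $x_j<x'_j$ for all $j$. For such a pair, put
$$
u_j=t(x^{j:x_j'})/t(x),\qquad j\in O.
$$
We claim that some node $i$ satisfies
$$
u_i\in\operatorname{span}\big(\{1\}\cup\{u_j:j\in\mathrm{bd}(i)\}\big). \tag{6}
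$$
The set $H=\{w\in\mathcal A:\lambda(w\,t(x))=0\}$ is a hyperplane, since $t(x)$ is invertible. It contains $1$ and every $u_j$. Suppose that (6) fails for every $i$. Then for each $i$ there is a linear form $\phi_i$ on $H/\mathbb R1$ with $\phi_i(u_i)=1$ and $\phi_i(u_j)=0$ for $j\in\mathrm{bd}(i)$. The matrix $(\phi_i(u_j))$ fits $G$ and has rank at most $\dim(H/\mathbb R1)=m-2$. This contradicts the assumption on the minrank, and the claim follows.

Colour each pair by the least $i$ satisfying (6). By the Ramsey theorem, there is a box $Z$ of side $\ell+m$ in which all pairs have the same colour $i$. Let $Y_j$ consist of the first $\ell$ elements of $Z_j$, and let $a$ be the last element of $Z_i$. Fix $x\in Y$ and define $u$ as in (5).

A *step* replaces one coordinate $j\in\mathrm{bd}(i)$ by its successor in $Z_j$. Let $D_d$ be the set of points reached from $x$ in at most $d$ steps. Take $z\in D_d$ with $d\le m-2$. Define $z'$ by setting $z'_i=a$ and letting $z'_j$ be the successor of $z_j$ for $j\ne i$.

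The point $z$ differs from $x$ only on $\mathrm{bd}(i)$, so $t(z^{i:a})/t(z)=u$. Apply (6) to the pair $(z,z')$ and multiply by $t(z)$. This gives
$$
u\,t(z)\in\operatorname{span}\,t(D_{d+1}).
$$
By induction, $u^dt(x)\in\operatorname{span}t(D_d)$ for $0\le d\le m-1$. Hence $\lambda(u^dt(x))=0$ for these $d$. Since $\dim\mathcal A=m$, every polynomial in $u$ is a linear combination of $1,u,\dots,u^{m-1}$. This proves (5). ∎

**Proposition 1.** *Let $f$ be strictly separated, and let all $|X_i|$ be large enough in terms of $n$, $r$ and $\ell$.*

*(a) If $\operatorname{mr}(G)\ge r-1$, then $e^{f_1},\dots,e^{f_r}$ are linearly independent.*

*(b) If $\operatorname{mr}(G)\ge2r-1$ and (3) holds, then $s=r$ and, after relabelling, $g=f$ on a box of side $\ell$.*

*(c) If $\operatorname{mr}(G)\ge2r-1$ and (4) holds, then $v=0$ on a box of side $\ell$.*

*Proof.* By strict separation, for $a\ne x_i$ the $r$ numbers
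$$
\theta_k=\exp\{f_k(x^{i:a})-f_k(x)\}
$$
are distinct. In each part below, the second hypothesis of Lemma 1 follows from (1).

(a) Suppose that $\sum_kc_ke^{f_k}=0$ with $c\ne0$. Apply Lemma 1 to $\mathcal A=\mathbb R^r$ with the coordinatewise product, $t=(e^{f_k})_k$ and $\lambda(w)=\sum_kc_kw_k$. Then $u=(\theta_k)_k$. Choose $F$ equal to $1$ at $\theta_k$ and to $0$ at the other $\theta_l$. Then (5) gives $c_k=0$. This holds for all $k$, a contradiction.

(b) Take $\mathcal A=\mathbb R^{r+s}$ and $t=(e^{f_1},\dots,e^{f_r},e^{g_1},\dots,e^{g_s})$. Let $\lambda$ be the sum of the first $r$ coordinates minus the sum of the others. Since $r+s\le 2r$, Lemma 1 applies and gives a box $Y$ as large as we wish. For $x\in Y$, choose $F$ equal to $1$ at $\theta_k$ and to $0$ at all other values taken by the coordinates of $u$. Then (5) reads
$$
e^{f_k(x)}=\sum_{l:\,u_{r+l}=\theta_k}e^{g_l(x)},\qquad k=1,\dots,r.
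$$
The $r$ index sets on the right are disjoint and non-empty. As $s\le r$, we have $s=r$ and each set is a singleton. So $g(x)$ is a permutation of $f(x)$. Colour $x$ by such a permutation and apply the Ramsey theorem once more.

(c) Take $\mathcal A=(\mathbb R[\varepsilon]/(\varepsilon^2))^r$ and $t_k=e^{f_k}(1+\varepsilon v_k)$. Let $\lambda$ be the sum of the $r$ coefficients of $\varepsilon$. Here $m=2r$, and coordinate $k$ of $u$ has constant term $\theta_k$. By Hermite interpolation, choose $F$ as in (a) and with $F'(\theta_l)=0$ for all $l$. Then $F(u)$ is the $k$th unit vector, and (5) gives $v_k(x)=0$. ∎

*Proof of Theorem 1(a).* Suppose that (3) and (4) hold. Fix the coordinates outside $S$ and choose non-empty open intervals $I_i\subseteq X_i$ for $i\in S$. The restricted functions belong to $V_{G^S}$.

Consider all choices of $L$ points in each $I_i$. Strict separation on the resulting box amounts to finitely many inequalities. Each holds on an open set of choices, by continuity, and on a dense set, because the variables in $S$ separate the classes. Hence there are arbitrarily large boxes in $\prod_{i\in S}I_i$ on which $f$ is strictly separated.

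By Proposition 1, $s=r$, the vector $g(x)$ is a permutation of $f(x)$ on a dense subset of $X$, and $v$ vanishes on a dense subset. By continuity, both conclusions hold on all of $X$. In particular, $f$ is regular.

It remains to show that the permutation does not depend on $x$. The graph $G^S$ is not complete, since its minrank exceeds one. Choose $i,j\in S$ with $(i,j)\in\bar E$. Let $U$ be the open set on which $f_1,\dots,f_r$ take distinct values. Since variable $i$ separates the classes, $U$ is dense in every line in direction $i$. On $U$, the permutation $\pi(x)$ that carries $f(x)$ to $g(x)$ is unique and locally constant.

Let $x$ and $x^{i:a}$ lie in $U$. Suppose that $g_l=f_k$ near $x$ and $g_l=f_{k'}$ near $x^{i:a}$. Apply (1) first to $g_l$ and then to $f_{k'}$. For $b$ near $x_j$, we obtain
$$
f_k(x^{j:b})-f_k(x)=f_{k'}(x^{i:a,\,j:b})-f_{k'}(x^{i:a})=f_{k'}(x^{j:b})-f_{k'}(x).
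$$
Thus $f_k-f_{k'}$ is constant on a segment in direction $j$, which forces $k=k'$.

Therefore $\pi$ is a function of $x_{O\setminus\{i\}}$ alone. This function is defined on the whole connected set $\prod_{h\ne i}X_h$ and is locally constant, so it is constant. Since $U$ is dense, $g$ is a permutation of $f$. ∎

*Proof of Theorem 1(b).* We treat complete sets as single variables and use a form of the known counterexample for latent class models (see [19]). Partition $O$ into complete sets $C_1,\dots,C_c$ with $c\le2r-2$. Choose continuous functions $\varphi_a(x_{C_a})$ with values in $(0,1)$ that are strictly increasing in each argument. Choose a positive continuous product density $w$, and put
$$
T_h=\binom{2r-1}{h}\,w\prod_{a=1}^c(1+h\varphi_a),\qquad h=0,\dots,2r-1.
$$
Each $T_h$ is integrable, and $\log T_h\in V_G$. The product is a polynomial in $h$ of degree less than $2r-1$, so $\sum_h(-1)^hT_h=0$. Hence the $r$ terms with even $h$ and the $r$ terms with odd $h$ have the same sum.

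For $h>h'$, the ratio $T_h/T_{h'}$ is strictly increasing in every variable. So the two representations differ, and all variables separate the classes. ∎

The same construction works for finite or countable state spaces. The conclusion of Theorem 2 therefore also fails on such spaces when $\chi(\bar G)\le2r-2$.

*Proof of Theorem 2.* Choose $\ell$ so that Proposition 1(a) applies to boxes of side $\ell$ in at most $n$ variables. Then choose $L$ so that parts (b) and (c) produce boxes of side $\ell$.

Suppose that (3) holds. By (i), after relabelling, $\delta=g-f$ vanishes on a box $Y$ of side $\ell$. We prove the following for complete sets $C$, by induction on $|C|$:
$$
\delta(x)=0\quad\text{whenever } x_j\in Y_j\text{ for all } j\notin C. \tag{7}
$$
This holds for $C=\varnothing$. Otherwise take $i\in C$ and a point $x$ as in (7). The set $\mathrm{bd}(i)$ is disjoint from $C$. Let $B$ be the set of points whose coordinates in $\mathrm{bd}(i)$ range over the sets $Y_j$ and whose other coordinates equal those of $x$. Then $x\in B$.

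For $z\in B$ and $a\in Y_i$, the induction hypothesis for $C\setminus\{i\}$ gives $\delta(z^{i:a})=0$. By (1), $\delta(z)=\delta(z)-\delta(z^{i:a})$ is therefore constant on $B$. So (3) becomes
$$
\sum_k\big(e^{\delta_k(x)}-1\big)e^{f_k}=0\quad\text{on } B.
$$
By (ii) and Proposition 1(a) for the graph $G^{\mathrm{bd}(i)}$, we get $\delta(x)=0$. This proves (7). The expansion (2), with a corner in $Y$, now gives $\delta=0$ on $X$.

Regularity follows in the same way from Proposition 1(c), with $v$ in place of $\delta$ and $v_k(x)$ in place of $e^{\delta_k(x)}-1$. ∎

## 5. Concluding remarks

For the continuous model, the largest number of classes that is identified everywhere lies between $\lceil\operatorname{mr}(G)/2\rceil$ and $\lceil\chi(\bar G)/2\rceil$. These bounds settle the binary case, coincide for perfect graphs and for the graphs of Example 1, and have the same order for almost all graphs.

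Two questions remain open. For $r\ge3$, we have not decided the case $\operatorname{mr}(G)<2r-1\le\chi(\bar G)$. We also do not know how small $L$ can be in Theorem 2, and in particular whether that theorem holds for binary observed variables. The only step that needs many levels is the use of the Ramsey theorem, chiefly to make the node $i$ in (6) the same throughout a box.

## Appendix A: Proof of Corollary 1

(a) If $\bar G$ has no odd cycle, then $\chi(\bar G)\le2$ and Theorem 1(b) applies.

Now let $\bar G$ have an odd cycle, and suppose that a matrix of rank at most 2 fits $G$. Its columns are non-zero, and column $i$ is outside the span of the columns in $\mathrm{bd}(i)$. So the columns in $\mathrm{bd}(i)$ are parallel to each other and not to column $i$. Moving around the odd cycle two edges at a time shows that two adjacent columns are parallel, a contradiction. Hence $\operatorname{mr}(G)\ge3$, and Theorem 1(a) applies.

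(b) Let $G$ be uniformly distributed on the graphs with $n$ nodes. With probability tending to one, its minrank over $\mathbb R$ has order $n/\log n$ [3], and $\chi(\bar G)=(1+o(1))\,n/(2\log_2n)$ [5]. Apply Theorem 1.

(c) We use the construction of Peeters [16] and verify the two properties that we need. Given a graph $H$, form $H'$ as follows. For each pair of nodes $i,j$ of $H$, add four new nodes $a,b,c,d$, the triangles $iab$ and $cjd$, and the edges $ic$, $aj$ and $bd$. Any assignment of three colours to $i$ and $j$ extends to a proper colouring of this gadget. So $H'$ is 3-colourable if $H$ is.

Conversely, suppose that a matrix of rank at most 3 fits the complement of $H'$. After scaling its rows, write it as $(\phi_v(u_w))$, with $u_w\in\mathbb R^3$ and linear forms $\phi_v$ such that $\phi_v(u_v)=1$. Each triangle of $H'$ gives a basis together with its dual basis.

Let $T$ be the change of basis matrix between $(u_i,u_a,u_b)$ and $(u_c,u_j,u_d)$. The three connecting edges show that $T$ and $T^{-1}$ both have zero diagonal. Hence
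$$
T_{12}T_{21}=T_{13}T_{31}=T_{23}T_{32}=0,\qquad T_{12}T_{23}T_{31}+T_{13}T_{21}T_{32}\ne0.
$$
So $T$ has one non-zero entry in each row and column. It follows that either $u_i$ and $u_j$ are parallel, or $\phi_i(u_j)=\phi_j(u_i)=0$.

Nodes of $H$ with pairwise non-parallel vectors therefore index a diagonal submatrix, and there are at most three directions. Adjacent nodes have different directions. Thus $H$ is 3-colourable.

Let $G$ be the complement of $H'$ together with $2r-5$ isolated nodes. Each isolated node adds one to both $\operatorname{mr}(G)$ and $\chi(\bar G)$. If $H$ is 3-colourable, then $\chi(\bar G)\le2r-2$. If it is not, then $\operatorname{mr}(G)\ge2r-1$. By Theorem 1, the model is identified everywhere exactly when $H$ is not 3-colourable. Since 3-colourability is NP-complete, the result follows. ∎

## Appendix B: Proof of Theorem 3

The use of even walks below is a matrix version of the argument for Gaussian factor loadings in [17, 20].

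Let $f\in\Omega$ satisfy (3). Write $p=(e^{f_k})_k$ and $q=(e^{g_l})_l$ as column vectors. Fix $x$, and put $P=\operatorname{diag}p(x)$ and $Q=\operatorname{diag}q(x)$. For $(i,j)\in\bar E$, equation (1) gives
$$
\mu(x^{i:a,\,j:b})=p(x^{i:a})^{T}P^{-1}p(x^{j:b})=q(x^{i:a})^{T}Q^{-1}q(x^{j:b}).
$$
As a matrix indexed by $(a,b)$, this has rank $r$. Hence $s=r$, and the entries of $p$ and of $q$ span the same space of functions on the line through $x$ in direction $i$. So $q=M_ip$ on that line, for a unique invertible matrix $M_i=M_i(x)$ that does not depend on $x_i$. The same holds for $j$. Substitution gives $M_i^TQ^{-1}M_j=P^{-1}$, that is,
$$
M_jPM_i^{T}=Q\qquad\text{for }(i,j)\in\bar E. \tag{8}
$$
In particular, $M_i(x)=M_{i'}(x)$ whenever $i$ and $i'$ are joined in $\bar G$ by a walk of even length.

### Sufficiency in (b)

First let $\bar G$ be connected and contain an odd cycle. Any two nodes are joined by an even walk, so all the $M_i(x)$ equal one matrix $M(x)$. This matrix depends on no coordinate of $x$. By (8),
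$$
M\operatorname{diag}(p)M^T=\operatorname{diag}(Mp)
$$
for every $p=p(x)$, and hence by linearity for every $p\in\mathbb R^r$. Taking unit vectors for $p$ shows that each column $c$ of $M$ satisfies $cc^T=\operatorname{diag}(c)$. As $M$ is invertible, it is a permutation matrix. So $f$ is identified.

Now let $\bar G$ have several components, each with an odd cycle. A *fibre* of a component $K$ is obtained by fixing the coordinates outside $K$. By the connected case, on each fibre of each component we have $g=\sigma f$ for a unique permutation matrix $\sigma$.

Fix $K$ and take two of its fibres that differ in one coordinate $j\notin K$. Denote the restrictions to these fibres by $f^0,g^0=\sigma_0f^0$ and $f^1,g^1=\sigma_1f^1$, viewed as functions of $x_K$. It suffices to prove that $\sigma_0=\sigma_1$.

For given $x_K$, the two corresponding points lie in one fibre of the component of $j$. So a single permutation carries $f^0(x_K)$ to $g^0(x_K)$ and $f^1(x_K)$ to $g^1(x_K)$. Consequently, for every real $\tau$, the parameters $f^0+\tau f^1$ and $g^0+\tau g^1$ give the same mixture in the model on $G^K$.

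For small $\tau$, the first of these parameters has full rank tables. The connected case then gives a permutation matrix $\pi_\tau$ with
$$
\sigma_0f^0+\tau\sigma_1f^1=\pi_\tau(f^0+\tau f^1).
$$
Two values of $\tau$ have the same $\pi_\tau=\pi$. Hence $\sigma_0f^0=\pi f^0$ and $\sigma_1f^1=\pi f^1$, so $\sigma_0=\pi=\sigma_1$.

### Necessity in (b)

Suppose that a component of $\bar G$ is bipartite, with sides $A\ne\varnothing$ and $B$, where $B$ may be empty. Let $R$ be the set of the remaining nodes. The sets $A$, $B$, $A\cup\{i\}$ and $B\cup\{i\}$, for $i\in R$, are complete in $G$.

Map each $X_i$ onto $\mathbb Z_r$, read each $x_i$ through this map, and index the classes by $\mathbb Z_r$. Put $\xi=\sum_{i\in A}x_i$, $\eta=\sum_{i\in B}x_i$ and
$$
\Phi(c,x_R)=(n+r)\,\mathbf 1[c=0]+\sum_{i\in R}\mathbf 1[x_i=c].
$$
Define
$$
f_k=\Phi(k+\xi,x_R)+\mathbf 1[k+\eta=0],\qquad g_k=\Phi(-k-\eta,x_R)+\mathbf 1[k+\xi=0].
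$$
Both belong to $V_G$. At every point, $g_k=f_{-k-\xi-\eta}$. So (3) holds.

On each line, up to scaling, reordering and repetition of levels, the table of $f$ is a circulant matrix. For a direction in $B\cup R$, it has $e$ on the diagonal and $1$ elsewhere. For a direction in $A$, it is strictly diagonally dominant, since $e^{n+r}>(r-1)e^n$. In both cases it is non-singular, so $f\in\Omega$.

On a line with direction in $A$, the maximum and minimum of $g_0$ differ by $1$. Those of any $f_k$ differ by at least $r$. Hence $g$ is not a permutation of $f$.

### Proof of (c)

Let $\bar G$ be connected and bipartite. By (8), the matrices $M_i$, $i\in A$, equal one matrix $M$, which depends only on $x_B$. Likewise the matrices $M_j$, $j\in B$, equal one matrix $M'$, which depends only on $x_A$. Equation (8) reads $M'P=QM^{-T}$, or
$$
M'_{lk}(x_A)\,p_k(x)=q_l(x)\,(M^{-T})_{lk}(x_B). \tag{9}
$$
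So $M'$ and $M^{-T}$ have the same pattern of zeros, and this pattern does not depend on $x$.

Suppose that some row has non-zero entries in two columns $k$ and $k'$. Dividing the two equations (9) shows that $f_k-f_{k'}$ has the form $\varphi(x_A)+\psi(x_B)$.

Otherwise, $M$ and $M'$ have one non-zero entry in each row and column, in the same positions. At such a position $(l,k)$, the relations $q=Mp=M'p$ and (8) give
$$
q_l=M_{lk}p_k=M'_{lk}p_k=M_{lk}M'_{lk}p_k.
$$
So these entries equal $1$, and $g$ is a permutation of $f$.

Conversely, suppose that $f_1-f_2=\varphi(x_A)+\psi(x_B)$. Then
$$
e^{f_1}+e^{f_2}=e^{f_1}(1+\tau e^{-\varphi})+e^{f_2}(1-\tau e^{\psi}). \tag{10}
$$
The sets $A$ and $B$ are complete in $G$. So for all small $\tau$ both terms on the right are positive with logarithms in $V_G$, and $f$ is not identified.

### Proof of (a)

Suppose that $\bar G$ is bipartite, with sides $A$ and $B$. With levels mapped onto $\mathbb Z_r$ as above, the parameter $f_k=\sum_i\mathbf 1[x_i=k]$ belongs to $\Omega$ and satisfies (10). Then $v_1=e^{-\varphi}$ and $v_2=-e^{\psi}$, with all other $v_k=0$, solve (4). So $f$ is not regular.

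Now suppose that $\bar G$ contains an odd cycle, and let $f\in\Omega$ satisfy (4). Put $w=(v_kp_k)_k$. Fix $x$, and let $W=\operatorname{diag}w(x)$. For $(i,j)\in\bar E$, equation (4) at $x^{i:a,\,j:b}$, together with (1), gives
$$
w(x^{i:a})^TP^{-1}p(x^{j:b})+p(x^{i:a})^TP^{-1}w(x^{j:b})=p(x^{i:a})^TP^{-1}WP^{-1}p(x^{j:b}).
$$
The vectors $p(x^{j:b})$ span $\mathbb R^r$. Hence every linear relation among the vectors $p(x^{i:a})$ also holds among the vectors $w(x^{i:a})$. So $w=N_ip$ on the line through $x$ in direction $i$, for a unique matrix $N_i$, and similarly for $j$. Substitution yields
$$
PN_i^T+N_jP=W.
$$
As before, the matrices $N_i$ agree along even walks, so they all agree on the odd cycle.

Fix a node $i$ of the cycle and put $N=N_i$. The argument applies at every point of the line through $x$ in direction $i$, with the same $N$. By linearity,
$$
\operatorname{diag}(p)N^T+N\operatorname{diag}(p)=\operatorname{diag}(Np)\qquad\text{for all }p\in\mathbb R^r.
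$$
Taking the $k$th unit vector for $p$ gives $N_{lk}=0$ for $l\ne k$, and $2N_{kk}=N_{kk}$. So $N=0$ and $w(x)=0$. Since $x$ was arbitrary, $f$ is regular. ∎
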